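# The Cost of a Fractional Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional gradient descent is usually compared with gradient descent by counting iterations. This paper asks what an iteration costs: how many ordinary gradients are needed to approximate one Caputo fractional gradient in dimension $d$? For smooth and strongly convex functions there is a sharp threshold. One gradient attains an explicit error, given by a sharpened form of Aggarwal's inequality between fractional and integer derivatives. Improving this error by any fixed percentage takes $\Omega(d)$ gradients, and relative error $\varepsilon$ below the threshold takes $\Theta(d\varepsilon^{-2/5})$. Next, we determine the optimal error when third and fourth derivatives are bounded. Depending on the accuracy, the cost is then $\Theta(1)$, $\Theta(\sqrt d)$ or $\Theta(d)$. Finally, we consider algorithms that can read the program of the objective. Under the Orthogonal Vectors hypothesis, the same threshold persists. For exact computation by arithmetic circuits, a factor of $d$ is lost unconditionally.

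## 1 Introduction

Backpropagation computes all $d$ partial derivatives of a function at a constant multiple of the cost of evaluating it. Fractional gradient descent replaces each partial derivative with a Caputo derivative, which is an integral along a coordinate line. These $d$ integrals run over $d$ different segments, so it is not clear whether they can share any work.

The question matters for interpreting convergence results. Shin et al. (2021) observed that a fractional method can need far fewer iterations than gradient descent. Aggarwal (2024) proved convergence rates for a variant with terminal $c=x+\lambda\nabla f(x)$, $\lambda\ne0$, and identified quadratics on which it saves iterations. We call this choice of $c$ the *guided terminal*. Whether such savings reduce computation depends on the cost of the following operator.

**Definition 1 (Fractional gradient).** For noninteger $a>0$ and $n=\lceil a\rceil$, the Caputo derivative of $g:\mathbb R\to\mathbb R$ is
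$$D^a_cg(x)=\frac{\operatorname{sgn}(x-c)^{n-1}}{\Gamma(n-a)}\int_c^x\frac{g^{(n)}(t)}{|x-t|^{a-n+1}}\,dt .$$
Fix $\alpha\in(0,1)$ and $\beta\in\mathbb R$. For $f\in C^2(\mathbb R^d)$, the fractional gradient $\delta_cf(x)$ applies the operator $(D_c^\alpha g+\beta|x-c|D_c^{1+\alpha}g)/D^\alpha_cx$ along each coordinate line through $x$. With $z=c-x$, a change of variable gives
$$\delta_cf(x)_i=(1-\alpha)\int_0^1\big[\partial_if(x+sz_ie_i)-\beta z_i\,\partial_{ii}f(x+sz_ie_i)\big]s^{-\alpha}\,ds. \tag{1}$$
Formula (1) also defines the components with $z_i=0$.

Our results are as follows.

1. First, we locate the accuracy at which the fractional gradient stops being cheap. Aggarwal's analysis approximates $\delta_cf(x)$ using $\nabla f(x)$ alone. Theorem 6 shows that, once the constant is sharpened for $\beta>0$, this approximation is asymptotically optimal among all adaptive randomized algorithms with $o(d)$ queries. Theorem 7 gives the cost of smaller errors.
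2. Next, we determine how much higher order smoothness helps. Theorem 8 recovers the cubic term of the operator with $O(\sqrt d)$ queries, and Theorem 9 gives matching lower bounds. Recovering a nonzero quartic term costs $\Omega(d/\log d)$, however many derivatives are bounded.
3. Finally, we allow the algorithm to read the program of $f$, as backpropagation does. Theorem 11 shows, under a standard hypothesis, that beating the same threshold costs a factor $d^{1-o(1)}$. Theorem 12 gives an unconditional bound for exact computation.

All lower bounds hold for the guided terminal, with any prescribed $\lambda\neq0$ (rational in Theorem 11).

## 2 Related Work

Shin et al. (2021) evaluate (1) by Gauss–Jacobi quadrature on each coordinate line, which in general involves at least $d$ different points. Sobotka et al. (2025) use Hutchinson's estimator for the second derivatives in this quadrature. Lee et al. (2026) compress the memory of a different method, whose Caputo convolution runs over past iterations. We know of no earlier lower bound on the cost of approximating (1).

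The cheap gradient principle for circuits is due to Baur and Strassen (1983), and Bolte et al. (2022) study its limits for nonsmooth derivatives. Closest to Section 6 is the work of Martens et al. (2012). They reduce matrix multiplication to exact computation of a Hessian diagonal and deduce a separation for circuits of bounded depth. Hessian diagonals can nevertheless be approximated with a dimension-free number of products (Bekas et al., 2007). For the fractional gradient, approximation is hard too.

Liaw et al. (2026) estimate the leave-one-out values of a function from derivative queries. Under a stability assumption they obtain an optimal dimension-free query count, with a lower bound through matrix diagonal estimation. Our assumptions are operator norm bounds, under which the dimension reappears. We claim no novelty for the part of our rates that concerns matrix diagonals.

Verma et al. (2025) estimate tensor diagonals by averaging dense random sign probes. For a cubic tensor of unit operator norm, $n$ such probes can leave variance of order $d/n$ per entry. We combine their sign estimator with the random buckets of CountSketch (Charikar et al., 2002) to obtain mean squared error $O(d/n^2)$ per entry, and we prove that this is optimal.

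Several proof techniques are borrowed. Theorem 7 adapts the randomized quadrature arguments of Bakhvalov (1959). Conditioning a Gaussian instance on adaptive queries is familiar from matrix-vector lower bounds, such as those of Simchowitz et al. (2018). The polynomial encoding of Orthogonal Vectors comes from Williams (2016), and Ball et al. (2017) used such polynomials for average-case hardness.

## 3 Relating the Fractional Gradient and Gradient Queries

All of our arguments start from one kernel. Put $\gamma=\frac{1-\alpha}{2-\alpha}$ and
$$w(s)=1-s^{1-\alpha}-\beta(1-\alpha)s^{-\alpha},\qquad W=\int_0^1|w(s)|\,ds .$$
Its moments are
$$w_j=\int_0^1s^jw(s)\,ds=(1-\alpha)\left[\frac1{(j+1)(j+2-\alpha)}-\frac{\beta}{j+1-\alpha}\right].$$
In particular $w_0=\gamma-\beta$. At most two moments vanish, and none does when $\beta\le0$.

**Lemma 2.** For $f\in C^2(\mathbb R^d)$ and $z=c-x$,
$$\delta_cf(x)_i=\partial_if(x)+z_i\int_0^1w(s)\,\partial_{ii}f(x+sz_ie_i)\,ds .$$

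*Proof.* Integrate the first term of (1) by parts, using $(1-\alpha)s^{-\alpha}=-\frac{d}{ds}(1-s^{1-\alpha})$. ∎

Fix $0<\mu<L$, and write $\bar L=(L+\mu)/2$ and $\Lambda=(L-\mu)/2$.

**Corollary 3.** If $f\in C^2$ is $L$-smooth and $\mu$-strongly convex, then
$$\big|\delta_cf(x)_i-\partial_if(x)-\bar Lw_0(c_i-x_i)\big|\le \Lambda W|c_i-x_i| .$$

*Proof.* Apply Lemma 2 and $|\partial_{ii}f-\bar L|\le\Lambda$. ∎

For $\beta\le0$ we have $W=\gamma-\beta$, and this is exactly Aggarwal's inequality, with $K_2=\Lambda W$. For $\beta>0$ it improves that paper's constant $K_2=\Lambda(\gamma+\beta)$. Indeed, $w$ is then a difference of two positive functions with integrals $\gamma$ and $\beta$.

We now specify the approximation problem. Vector norms are Euclidean unless marked, and derivatives carry the multilinear operator norm.

**Definition 4.** Fix an integer $r\ge2$, a length $\rho>0$ and $\tau\in(0,1]$. Let $\mathcal F_r$ be the set of $f\in C^r(\mathbb R^d)$ satisfying, everywhere,
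$$\mu I\preceq\nabla^2f\preceq LI,\qquad \|\nabla^jf\|\le\Lambda\rho^{2-j}\quad(3\le j\le r).$$
A query at $y$ returns $f(y)$ and $\nabla f(y)$. An algorithm knows $x$, $c$ and all parameters, makes at most $N\geq1$ adaptive randomized queries, and outputs a vector $\hat G$. The optimal relative error is
$$\mathcal E_r(N)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F_r,\ 0<\|c-x\|_\infty\le\tau\rho}\ \frac{\big(\mathbb E\|\hat G-\delta_cf(x)\|^2\big)^{1/2}}{\Lambda\|c-x\|}.$$

Thus $\mathcal F_2$ is the usual class of smooth and strongly convex $C^2$ functions. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,\beta,r$.

It is convenient to remove the part of $f$ that one query reveals. Define $F$ by
$$f(x+\rho y)=f(x)+\rho\langle\nabla f(x),y\rangle+\tfrac12\bar L\rho^2\|y\|^2+\Lambda\rho^2F(y).$$
Then $f\in\mathcal F_r$ exactly when $F$ belongs to
$$\mathcal N_r=\{F\in C^r:\ F(0)=0,\ \nabla F(0)=0,\ \|\nabla^jF\|\le1\text{ for }2\le j\le r\}.$$
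Let $h=(c-x)/\rho$, and let $\odot$ denote the coordinatewise product. Lemma 2 becomes
$$\delta_cf(x)=\nabla f(x)+\bar Lw_0(c-x)+\Lambda\rho\,h\odot\theta,\qquad \theta_i=\int_0^1w(s)\,\partial_{ii}F(sh_ie_i)\,ds. \tag{2}$$
The task is therefore to estimate $h\odot\theta$, with error measured relative to $\|h\|$. The vector $\nabla f(x)$ can be chosen independently of $F$. Taking it to be $(c-x)/\lambda$ makes $c$ the guided terminal in each query lower bound.

## 4 Smooth and Strongly Convex Functions

### 4.1 The Accuracy Threshold

Corollary 3 is tight when each coordinate line has extreme curvature. A separable function can have this property, but a query to it reveals information about every line at once. The next lemma keeps nearly extreme curvature while allowing a query to see only boundedly many lines.

**Lemma 5.** For each $\eta\in(0,1)$ there are constants $k$ and $\omega\ge(1-\eta)W$, independent of $d$, and functions $\Psi_\sigma\in\mathcal N_2$ indexed by $\sigma\in\{\pm1\}^d$, with the following properties.

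- For $F=\Psi_\sigma$ and $h=(1,\dots,1)$, we have $\theta=\omega\sigma$.
- Each $y$ determines a set $J(y)$ of at most $k$ indices such that $\Psi_\sigma(y)$ and $\nabla\Psi_\sigma(y)$ depend on $\sigma$ only through $(\sigma_i)_{i\in J(y)}$.
- Finding $J(y)$, and computing this value and gradient from those signs, takes $O(d)$ arithmetic operations and comparisons.

*Proof.* Take a separable function whose summands vanish near zero, and cut it off over many dyadic radii. See Appendix A.1. ∎

**Theorem 6.** Let $\eta$ and $k$ be as in Lemma 5. For $1\le N\le d/k$,
$$(1-\eta)\,W\sqrt{1-kN/d}\ \le\ \mathcal E_2(N)\ \le\ W .$$
In particular, $\mathcal E_2(N)\to W$ whenever $N/d\to0$.

*Proof.* The upper bound is Corollary 3. For the lower bound, take $h=\tau\mathbf 1$ and $F(y)=\tau^2\Psi_\sigma(y/\tau)$ with $\sigma$ uniform. Then $\theta=\omega\sigma$. With each query, reveal all the signs on which its answer depends. At the end, at least $d-kN$ signs are still conditionally independent and uniform. Hence every estimate satisfies $\mathbb E\|\hat\theta-\theta\|^2\ge\omega^2(d-kN)$. ∎

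### 4.2 Results Below the Threshold

Once each coordinate line can have its own queries, the problem becomes one of quadrature. We state the result for all $r$ for later use.

**Theorem 7.** For every $r\ge2$ and $N\ge1$,
$$\mathcal E_r(N)\gtrsim\tau^{r-2}\min\{1,(d/N)^{r+1/2}\}.$$
The reverse inequality holds, up to a constant, when $N\ge(r+2)d$.

*Proof.* The lower bound places randomly signed bumps on the coordinate axes. The upper bound uses stratified sampling on a mesh adapted to the singularity of $w$. See Appendix A.2. ∎

These two theorems settle the question on $\mathcal F_2$. Relative error $\varepsilon\ge W$ takes one query. Relative error $\varepsilon\le(1-\eta)W$ takes $\Theta(d\varepsilon^{-2/5})$ queries, with constants depending only on $\alpha,\beta,\eta$.

## 5 Functions with Higher Order Smoothness

### 5.1 Sketching Method

Let $F\in\mathcal N_4$, $H=\nabla^2F(0)$ and $T=\nabla^3F(0)$. Taylor's theorem gives
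$$\big|h_i\theta_i-w_0h_iH_{ii}-w_1h_i^2T_{iii}\big|\le\tfrac12W\tau^2|h_i|. \tag{3}$$
We estimate the two diagonals as follows.

- Assign each coordinate $i$ a uniform bucket $b(i)\in\{1,\dots,n\}$ and uniform signs $\xi_i,\zeta_i$, all independently.
- For each bucket $b$, form $u_b=\sum_{b(i)=b}\xi_ih_ie_i$ and $v_b=\sum_{b(i)=b}\zeta_ih_ie_i$.
- Set $\hat A_i=\xi_i(Hu_{b(i)})_i$ and $\hat B_i=\xi_i\zeta_i\,T[u_{b(i)},v_{b(i)},e_i]$.
- Estimate $h\odot\theta$ by $w_0\hat A+w_1\hat B$ if $n\ge2\sqrt d$, and by $w_0\hat A$ otherwise.

Three gradient queries per bucket give $Hu_b$ and $T[u_b,v_b,\cdot]$ to arbitrary precision by finite differences.

**Theorem 8.** For $1\le n\le d$,
$$\mathcal E_3(n+1)\le\frac{|w_0|}{\sqrt n}+W\tau,$$
$$\mathcal E_4(3n+1)\le\frac{|w_0|}{\sqrt n}+|w_1|\tau\min\Big\{1,\frac{2\sqrt d}{n}\Big\}+\frac{W\tau^2}2 .$$

*Proof.* An entry $T_{ijk}$ adds noise only if its three indices share a bucket. For distinct indices this has probability $n^{-2}$. See Appendix B.1 for the variance calculation. ∎

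### 5.2 Optimal Rates

Each term of these bounds is necessary.

**Theorem 9.** For $1\le N\le d/4096$,
$$\mathcal E_3(N)\asymp\frac{|w_0|}{\sqrt N}+\tau,\qquad \mathcal E_4(N)\asymp\frac{|w_0|}{\sqrt N}+|w_1|\tau\min\Big\{1,\frac{\sqrt d}N\Big\}+\tau^2 .$$
If also $w_2\ne0$ and $N\le d/\log d$, then $\mathcal E_r(N)\asymp\mathcal E_4(N)$ for every $r\ge5$.

*Proof.* We hide diagonal signs in a Gaussian tensor. Most coordinate vectors have squared projection $O(N/d)$ onto the span of the queries. For a cubic, the information about their signs scales as the square of this quantity. For a quartic, we hide a matrix in the form $\sum T_{ij}y_i^2y_j^2$, whose norm is controlled by the largest entry. See Appendix B.2. ∎

**Corollary 10.** Suppose $w_1\ne0$. There are constants $0<a<b$, depending only on $\alpha,\beta$, with the following property. For fixed $\tau$ and $\varepsilon$, as $d\to\infty$, the number of queries needed for relative error $\varepsilon$ on $\mathcal F_4$ is:

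| Accuracy | Queries |
|---|---|
| $\varepsilon\ge b\tau$ | $\Theta(1)$ |
| $b\tau^2\le\varepsilon\le a\tau$ | $\Theta(\sqrt d)$ |
| $0<\varepsilon\le a\tau^2$ | $\Theta(d)$ |

If also $w_2\neq0$, the same holds on every $\mathcal F_r$ with $r\ge5$, with $a,b$ now depending on $r$, except that the last lower bound becomes $\Omega(d/\log d)$.

*Proof.* Take $a$ small and $b$ large relative to the constants of Theorem 9. It gives the upper bounds $O(1+\varepsilon^{-2})$ and $O(\varepsilon^{-2}+\tau\sqrt d/\varepsilon)$ in the first two rows. Its second and third terms give the lower bounds in the last two rows. Theorem 7 gives the last upper bound. ∎

The first term in (3) depends on $\alpha,\beta$ only through $w_0$. It is therefore reproduced by the integer order limit $\alpha\to1$ with $\beta=-w_0$. The cubic term vanishes in that limit. So the first effect that is specific to a fractional order is the one that costs $\Theta(\sqrt d)$.

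For the guided terminal one may take $\tau=|\lambda|\|\nabla f(x)\|_\infty/\rho$, which tends to zero along a convergent run. On $\mathcal F_3$, any fixed relative accuracy thus eventually has dimension-free cost. The worst case over $\mathcal F_2$ does not depend on $\tau$.

## 6 Functions Given by Programs

### 6.1 Approximate Computation

Query bounds leave open the possibility of a fractional version of backpropagation that transforms the code of $f$.

Say that a program has *cost* $S$ if its length, including tables, is at most $S$, and it returns $f(y)$ and $\nabla f(y)$ within $S$ steps for every $y$. A step is a real arithmetic operation, a comparison, or a word operation. The algorithms that read such programs are ordinary randomized word-RAM algorithms.

We use the *Orthogonal Vectors (OV) hypothesis*. The input is two sets $A,B\subseteq\{0,1\}^m$ of size $n_0$, where $m=\lceil\log^2n_0\rceil$. The hypothesis says that for no $\kappa>0$ can a bounded-error randomized algorithm decide in time $O(n_0^{2-\kappa})$ whether some $u\in A$ and $v\in B$ are orthogonal. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

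**Theorem 11.** Assume the OV hypothesis. Fix $\alpha,\beta$, rational $\mu,L,\lambda$, and $\eta,\kappa\in(0,1)$. No algorithm, given $x$ and a program of cost $S$ for $f\in\mathcal F_2$, runs in time $O(d^{1-\kappa}S)$ and, with probability at least $2/3$, returns $\hat G$ satisfying
$$\|\hat G-\delta_cf(x)\|\le(1-\eta)\Lambda W\|c-x\|,\qquad c=x+\lambda\nabla f(x).$$

*Proof.* We let the signs in Lemma 5 form a codeword that encodes an OV instance. An ordinary gradient needs only $k$ of these signs. An estimate below the threshold correlates with the whole codeword, which list decoding then recovers. See Appendix C.1. ∎

Both parameters are sharp. One gradient suffices for $\eta=0$, and by Theorem 7, $O(d)$ calls to the program suffice for any fixed accuracy.

### 6.2 Exact Computation

No hypothesis is needed in the algebraic setting of the Baur–Strassen theorem.

**Theorem 12.** Fix $\alpha,\beta$ and $\lambda\ne0$. For all but at most two even dimensions $d$, there is a strongly convex polynomial $f$ on $\mathbb R^d$ such that:

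- $f$ and $\nabla f$ have an arithmetic circuit of size $O(d)$;
- every arithmetic circuit for $x\mapsto\delta_{x+\lambda\nabla f(x)}f(x)$ uses at least $d^2/4$ multiplications and divisions.

*Proof.* The function raises one quantity to a high power, while its fractional gradient must do so for $d/2$ independent quantities. See Appendix C.2. ∎

## 7 Future Directions

For $r\ge5$, a logarithmic gap remains in the last row of Corollary 10. It comes from the largest entry of a Gaussian matrix, and we do not know whether it can be removed.

Our lower bounds concern one evaluation on a worst-case objective. They do not exclude cheap formulas for structured objectives, such as separable functions or explicit quadratics. It would be useful to determine the cost for particular network architectures, and the extent to which work can be shared between iterations.

The results also suggest a test for future convergence analyses. A speed up that comes only from the first term of (3) is available through a dimension-free sketch. A speed up that relies on accurately evaluating the later terms should be weighed against a worst-case factor of $\sqrt d$ or $d$ per iteration.

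## A Missing Proofs in Section 4

### A.1 Proof of Lemma 5

Choose a continuous piecewise linear $\psi:\mathbb R\to\mathbb R$, with finitely many pieces and rational data, such that for some $a>0$,
$$|\psi|\le1-\eta/2,\qquad \psi=0\text{ on }(-\infty,a],\qquad \omega:=\int_0^1w\psi\ge(1-\eta)W .$$
This is possible by approximating $(1-\eta/2)\operatorname{sgn}w$, since $w$ is integrable. Let $\phi''=\psi$ with $\phi=0$ on $(-\infty,a]$. Then $\Phi(y)=\sum_i\sigma_i\phi(y_i)$ satisfies
$$\|\nabla^2\Phi\|\le1-\eta/2,\qquad\|\nabla\Phi(y)\|\le\|y\|,\qquad|\Phi(y)|\le\|y\|^2/2 .$$

Fix a $C^2$ piecewise polynomial $\chi_0:\mathbb R\to[0,1]$ with rational data, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\chi(t)=\frac1M\sum_{l=1}^M\chi_0(2^{-l}t),\qquad\Psi_\sigma(y)=\chi(\|y\|^2)\Phi(y).$$
Then $\chi=1$ for $t\le2$ and $\chi=0$ for $t\ge2^{M+1}$. At each $t$, at most one summand has a nonzero first or second derivative. Hence $|t\chi'(t)|$ and $|t^2\chi''(t)|$ are at most $C_0/M$ for an absolute constant $C_0$. Now
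$$\nabla^2\Psi_\sigma=\chi\nabla^2\Phi+2\chi'\,(y\nabla\Phi^\top+\nabla\Phi\,y^\top)+\Phi\,(2\chi'I+4\chi''yy^\top).$$
Its norm is at most $1-\eta/2+7C_0/M$. Taking $M\ge14C_0/\eta$ gives $\Psi_\sigma\in\mathcal N_2$.

For $s\in[0,1]$ we have $\partial_{ii}\Psi_\sigma(se_i)=\sigma_i\psi(s)$, so $\theta=\omega\sigma$.

Let $J(y)=\{i:y_i>a\}$ if $\|y\|^2<2^{M+1}$, and let $J(y)$ be empty otherwise. Then $|J(y)|\le k:=\lceil2^{M+1}/a^2\rceil$, and no other summand contributes to the value or gradient. The last property holds because $\phi$ and $\chi$ are fixed piecewise polynomials. ∎

### A.2 Proof of Theorem 7

Both bounds use
$$w''(s)=\alpha(1-\alpha)s^{-2-\alpha}\big(s-\beta(1+\alpha)\big).$$

**Lower bound.** Fix a closed interval $I\subseteq[1/2,1]$ of positive length on which $w''$ has no zero. Split it into $n=\lceil2N/d\rceil$ equal pieces, with midpoints $m_l$ and half-length $\varrho\le1/4$.

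Choose a smooth bump $B(y)=B_0(\|y\|^2)\ge0$ supported in the open unit ball, with $B(0)>0$ and $\|\nabla^jB\|\le1$ for $j\le r$. By the chain rule, $B_0$ can be chosen independently of $d$. Take $h=\tau\mathbf1$ and
$$F(y)=(\tau\varrho)^r\sum_{i=1}^d\sum_{l=1}^n\sigma_{il}\,B\Big(\frac{y-\tau m_le_i}{\tau\varrho}\Big),$$
with independent uniform signs. The supports are disjoint and avoid the origin, and each meets only its own coordinate axis. In particular $F\in\mathcal N_r$.

After two integrations by parts, the coefficient of $\sigma_{il}$ in $\theta_i$ is
$$\tau^{r-2}\varrho^r\int_I w''(s)\,B_0\big((s-m_l)^2/\varrho^2\big)\,ds .$$
Its absolute value is $\gtrsim\tau^{r-2}n^{-r-1}$. A query reveals at most one sign, so at least $nd/2$ signs remain conditionally independent and uniform. Therefore
$$\mathbb E\|\hat\theta-\theta\|^2\gtrsim d\,\tau^{2r-4}n^{-2r-1},$$
which is the claimed bound.

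**Upper bound.** Treat each $i$ with $h_i\neq0$ separately, and put $g(s)=F(sh_ie_i)/h_i^2$. Then $\theta_i=\int_0^1wg''$ and $|g^{(r)}|\le\tau^{r-2}$. Use the mesh
$$s_l=(l/n)^{(r+1)/(r-1-\alpha)},\qquad I_l=[s_{l-1},s_l].$$
Query $r$ equally spaced points of $I_l$, including its endpoints. Let $\pi_l$ be the polynomial of degree at most $r-1$ that interpolates $g$ there, and let $R_l=g-\pi_l$. By Rolle's theorem, each derivative of $R_l$ of order below $r$ has a zero in $I_l$. Thus
$$|R_l^{(j)}|\le\tau^{r-2}|I_l|^{r-j}\quad\text{on }I_l,\qquad 0\le j\le r.$$

The integrals $\int_{I_l}w\pi_l''$ are known. We discard $\int_{I_1}wR_1''$, whose size is $\lesssim\tau^{r-2}s_1^{r-1-\alpha}=\tau^{r-2}n^{-r-1}$. For $l\ge2$,
$$\int_{I_l}wR_l''=\big[wR_l'\big]_{s_{l-1}}^{s_l}+\int_{I_l}w''R_l ,$$
and the boundary term is known from the gradient queries.

Estimate the last integral by $|I_l|\,w''(U_l)R_l(U_l)$, where the $U_l$ are independent and uniform on $I_l$. This estimate is unbiased. Since $|I_l|\lesssim s_l/l$ and $s_{l-1}\gtrsim s_l$, its absolute value is
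$$\lesssim\tau^{r-2}s_l^{r-1-\alpha}l^{-r-1}=\tau^{r-2}n^{-r-1}.$$
Summing variances, the root mean squared error in $\theta_i$ is $\lesssim\tau^{r-2}n^{-r-1/2}$. The total number of queries is at most $(r+1)nd+1$. Take $n=\lfloor(N-1)/((r+1)d)\rfloor$. ∎

## B Missing Proofs in Section 5

### B.1 Proof of Theorem 8

For fixed $i$, the variables $\xi_i\xi_j$, indexed by $j$, are orthonormal. Each column of $H$ has norm at most one. Hence
$$\mathbb E\sum_i(\hat A_i-h_iH_{ii})^2=\frac1n\sum_{i\ne j}H_{ij}^2h_j^2\le\frac{\|h\|^2}n .$$
Likewise, for fixed $i$, the variables $\xi_i\xi_j\zeta_i\zeta_k$, indexed by $(j,k)$, are orthonormal. This gives
$$\mathbb E\sum_i(\hat B_i-h_i^2T_{iii})^2=\sum_{i,j,k\text{ not all equal}}T_{ijk}^2h_j^2h_k^2\ \mathbb P\big(b(i)=b(j)=b(k)\big).$$
Since $T$ is symmetric with $\|T\|\le1$, for each $j$ we have $\sum_iT_{ijj}^2\le1$ and $\sum_{i,k}T_{ijk}^2\le d$.

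By the first inequality, each of the three patterns with exactly two equal indices contributes at most $\tau^2\|h\|^2/n$. By the second, distinct indices contribute at most $d\tau^2\|h\|^2/n^2$. For $n\le d$ the total is at most $4d\tau^2\|h\|^2/n^2$. If $\hat B$ is omitted, the corresponding squared error is at most $\tau^2\|h\|^2$.

Together with (3) and the triangle inequality in $L^2$, these estimates give the bound for $\mathcal E_4$. On $\mathcal N_3$, use $w_0\hat A$ and the inequality $|\theta_i-w_0H_{ii}|\le W\tau$.

It remains to obtain the products from queries. As $t\to0$,
$$\frac{\nabla F(tu)}t\to Hu,\qquad\frac{\nabla F(tu+tv)-\nabla F(tu)-\nabla F(tv)}{t^2}\to T[u,v,\cdot].$$
The first error is at most $t\|u\|^2/2$ on $\mathcal N_3$. The second is at most $t\|u\|\|v\|(\|u\|+\|v\|)/2$ on $\mathcal N_4$. Their contribution to the relative error tends to zero uniformly, so it does not affect the infimum in Definition 4. One further query, at $x$, is used to pass from $f$ to $F$. ∎

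### B.2 Proof of Theorem 9

The upper bounds follow from Theorem 8 and $\mathcal F_r\subseteq\mathcal F_4$ for $r\ge4$. If $N\le3$, estimate $\theta$ by zero and use the same Taylor bounds. The lower bounds rest on the following lemma.

**Lemma 13.** Let $p\in\{2,3\}$, $1\le N\le d/4096$ and $\nu^2=16p(4N/d)^{p-1}$. Put
$$T=\sum_i\sigma_ie_i^{\otimes p}+\nu G,\qquad P(y)=\langle T,y^{\otimes p}\rangle,\qquad t_i=P(e_i).$$
Here the $\sigma_i$ are uniform signs and the $d^p$ entries of $G$ are standard Gaussians, all independent. Let $\hat t$ be computed from $N$ adaptive value and gradient queries to $P$. Then every event $\Omega$ of probability at least $0.99$ satisfies
$$\mathbb E\big[1_\Omega\|\hat t-t\|^2\big]\ge d/6 .$$

*Proof.* We first show that every estimate $\hat\sigma$ satisfies
$$\mathbb E\|\hat\sigma-\sigma\|^2\ge d/2. \tag{4}$$
For this we may fix the algorithm's random seed.

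Let $V_j$ be the span of the first $j$ queries. Let $\Pi_j$ project orthogonally onto the span of all $u_1\otimes\dots\otimes u_p$ with at least $p-1$ factors in $V_j$, and let $\Pi_0=0$. The first $j$ answers are determined by the queries and $\Pi_jT$. We may therefore answer query $j$ with the more informative tensor $Y_j=(\Pi_j-\Pi_{j-1})T$.

The projection $\Pi_j$ is determined by $Y_1,\dots,Y_{j-1}$. Orthogonal components of a standard Gaussian are independent. By induction, given $\sigma$ and these earlier answers, $(I-\Pi_{j-1})G$ is standard Gaussian on the range of $I-\Pi_{j-1}$. Thus $Y_j$ is conditionally Gaussian, with mean $(\Pi_j-\Pi_{j-1})\sum_i\sigma_ie_i^{\otimes p}$ and covariance $\nu^2(\Pi_j-\Pi_{j-1})$.

Let $\ell_{ij}$ be the squared norm of the projection of $e_i$ onto $V_j$. The range of $\Pi_j$ is the orthogonal sum of $V_j^{\otimes p}$ and the $p$ spaces obtained by replacing one factor with $V_j^\perp$. Therefore
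$$\|\Pi_je_i^{\otimes p}\|^2=\ell_{ij}^p+p\,\ell_{ij}^{p-1}(1-\ell_{ij})\le p\,\ell_{ij}^{p-1}.$$

Fix $i$ and condition on the other signs. Stop the interaction just before answering the first query with $\ell_{ij}>4N/d$. Let $\mathbb P_\pm$ be the laws of the stopped transcript when $\sigma_i=\pm1$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\frac2{\nu^2}\,\mathbb E_+\sum_{j\text{ answered}}\|(\Pi_j-\Pi_{j-1})e_i^{\otimes p}\|^2\le\frac{2p(4N/d)^{p-1}}{\nu^2}=\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

On the event $A_i=\{\ell_{iN}\le4N/d\}$ no stop occurs, so $\hat\sigma_i$ is a function of the stopped transcript. Since $(u-1)^2+(u+1)^2\ge2$ for all real $u$,
$$\mathbb E(\hat\sigma_i-\sigma_i)^2\ge\int_{A_i}\min(d\mathbb P_+,d\mathbb P_-)\ge\mathbb P(A_i)-\tfrac14 .$$
Average this over the other signs. Because $\sum_i\ell_{iN}=\dim V_N\le N$, at least $3d/4$ of the events $A_i$ always occur. Summing over $i$ proves (4).

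Now let $\hat\sigma$ be $\hat t$ clipped coordinatewise to $[-1,1]$. We have $\mathbb E\|t-\sigma\|^2=\nu^2d\le d/32$. Splitting (4) according to $\Omega$ gives
$$d/2\le0.04\,d+2\,\mathbb E\big[1_\Omega\|\hat t-t\|^2\big]+d/16,$$
which implies the lemma. ∎

We use three random homogeneous polynomials $R_q$, of degrees $q=2,3,4$. For $q=2,3$, let $R_q=P$ with $p=q$. For $q=4$, let $R_4(y)=P(y\odot y)$ with $p=2$. In each case $R_q(se_i)=t_is^q$, and one query to $P$ simulates a query to $R_q$.

Let $Z_q=\sup_{\|y\|=1}|R_q(y)|$. For unit vectors $u_l,v_l$,
$$\|u_1\otimes\dots\otimes u_p-v_1\otimes\dots\otimes v_p\|^2\le\sum_l\|u_l-v_l\|^2 .$$
This follows by iterating $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$. The Sudakov–Fernique inequality compares $\langle G,u_1\otimes\dots\otimes u_p\rangle$ with $\sum_l\langle g_l,u_l\rangle$ for independent standard Gaussian vectors $g_l$. It bounds the expected operator norm of $G$ by $p\sqrt d$. For the quartic, $Z_4\le\max_{ij}|T_{ij}|$. Substituting the value of $\nu$ gives
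$$\mathbb EZ_2\lesssim\sqrt N,\qquad\mathbb EZ_3\lesssim1+\frac N{\sqrt d},\qquad\mathbb EZ_4\lesssim1+\sqrt{\frac{N\log d}d}.$$

Let $\Omega=\{Z_q\le100\,\mathbb EZ_q\}$, which has probability at least $0.99$. Fix a smooth $\chi_1$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[4,\infty)$, and set
$$F(y)=\frac{\chi_1(\|y\|^2)R_q(y)}{C_r\,\mathbb EZ_q}.$$
By polarization, all derivatives of $R_q$ on the ball of radius $2$ are bounded by an absolute constant times $Z_q$. The derivatives of the cutoff also have dimension-free bounds. Thus $F\in\mathcal N_r$ on $\Omega$, if $C_r$ is large enough in terms of $r$. Outside $\Omega$, extend the algorithm arbitrarily within its query budget.

For $h=\tau\mathbf1$, equation (2) gives
$$\theta=\frac{q(q-1)\,w_{q-2}\,\tau^{q-2}}{C_r\,\mathbb EZ_q}\;t .$$
Lemma 13 therefore yields $\mathcal E_r(N)\gtrsim|w_{q-2}|\tau^{q-2}/\mathbb EZ_q$. Combining the three values of $q$,
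$$\mathcal E_r(N)\gtrsim\frac{|w_0|}{\sqrt N}+|w_1|\tau\min\Big\{1,\frac{\sqrt d}N\Big\}+|w_2|\tau^2\min\Big\{1,\sqrt{\frac d{N\log d}}\Big\}.$$
Theorem 7 also gives $\mathcal E_r(N)\gtrsim\tau^{r-2}$. These two inequalities imply all the claimed lower bounds. ∎

## C Missing Proofs in Section 6

### C.1 Proof of Theorem 11

We use the following theorem of Guruswami and Sudan (1999). Given $n_1$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, and a threshold greater than $\sqrt{Dn_1}$, one can list all polynomials of degree at most $D$ whose graphs contain at least that many of the points. The time is polynomial in $n_1$ and $q$.

Suppose that the algorithm in the theorem exists, and take an OV instance $A,B$. Split $A$ into blocks of size $n=\lceil n_0^{1/b}\rceil$, padding with repetitions, where the constant $b\ge2$ is chosen below. We show how to test one block $a_1,\dots,a_n$ against $B$.

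**The codeword.** Put $\vartheta=\eta/8$ and $K=\lceil4/\vartheta^3\rceil$, and choose a prime $q\in[K^2nm,2K^2nm]$. For $l\le m$, let $A_l\in\mathbb F_q[z]$ have degree below $n$ and satisfy $A_l(i)=a_{i,l}$ for $i=1,\dots,n$. With independent uniform $\zeta_v\in\mathbb F_q$, define
$$Q(z)=\sum_{v\in B}\zeta_v\prod_{l=1}^m\big(1-v_lA_l(z)\big).$$
Then $\deg Q<nm$ and $Q(i)=\sum_{v\perp a_i}\zeta_v$. If $Q(i)\ne0$, then $a_i$ has an orthogonal partner. If $a_i$ has a partner, then $Q(i)\neq0$ with probability $1-1/q$.

Choose a table $E:\mathbb F_q\to\{\pm1\}^\ell$ with $\ell=O(\log q)$ such that
$$\langle E(u),E(u')\rangle\le\vartheta^2\ell/2\qquad(u\ne u').$$
By Hoeffding's inequality, a random table has this property with probability $1-o(1)$. We check the property and abandon the attempt if it fails. Let $\sigma$ be the concatenation of $E(Q(z))$ over $z\in\mathbb F_q$. Its length is $d=q\ell$.

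**The objective.** Apply Lemma 5 with $\eta/2$ in place of $\eta$, and define
$$f(y)=\lambda^{-1}\langle\mathbf1,y\rangle+\tfrac12\bar L\|y\|^2+\Lambda\Psi_\sigma(y)\in\mathcal F_2 .$$
Its program stores $B$, the weights $\zeta_v$, and the tables of $A_l$ and $E$. On input $y$, it computes only the signs indexed by $J(y)$, each in $O(n_0m)$ steps. Its cost is therefore $S=O(n_0m)$.

At $x=0$ the guided terminal is $c=\mathbf1$, and
$$\delta_cf(0)=(\lambda^{-1}+\bar Lw_0)\mathbf1+\Lambda\omega\sigma .$$
Run the assumed algorithm, subtract the known first term, divide by $\Lambda\omega$, and clip to $[-1,1]^d$. If the algorithm succeeds, the result $\hat\sigma$ satisfies
$$\|\hat\sigma-\sigma\|\le\frac{1-\eta}{1-\eta/2}\sqrt d\le(1-\eta/2)\sqrt d .$$
Performing these operations to a sufficiently high fixed precision still gives $\|\hat\sigma-\sigma\|^2\le(1-\eta/2)d$. Expanding the square yields $\langle\hat\sigma,\sigma\rangle\ge2\vartheta d$.

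**Decoding.** Write $\hat\sigma_z\in[-1,1]^\ell$ for the segment indexed by $z$, and compute
$$\mathcal L_z=\{u\in\mathbb F_q:\langle\hat\sigma_z,E(u)\rangle\ge\vartheta\ell\}.$$
Each segment contributes at most $\ell$ to $\langle\hat\sigma,\sigma\rangle$. Hence, on success, $Q(z)\in\mathcal L_z$ for at least $\vartheta q$ values of $z$.

If $|\mathcal L_z|=j$, Cauchy–Schwarz gives
$$j\vartheta\ell\le\sqrt\ell\,\Big\|\sum_{u\in\mathcal L_z}E(u)\Big\|\le\ell\sqrt{j+j^2\vartheta^2/2},$$
so $j\le2/\vartheta^2$. There are thus $n_1\le2q/\vartheta^2$ points $(z,u)$ with $u\in\mathcal L_z$. Our choice of $q$ ensures $\vartheta q>\sqrt{nm\,n_1}$. We can therefore list all polynomials of degree below $nm$ that pass through at least $\vartheta q$ of these points.

The list has fewer than $K$ members. Indeed, two members share fewer than $nm$ points, so $K$ members would cover at least
$$K\vartheta q-K^2nm/2\ge4q/\vartheta^2-q/2>n_1$$
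points.

For each listed polynomial, pick one $i\in\{1,\dots,n\}$ at which it is nonzero, if there is one. Compare $a_i$ with all of $B$. This procedure never reports a false pair. If the block contains a vector with a partner, it finds a pair with probability at least $2/3-o(1)$, because on success $Q$ is in the list. Two independent attempts raise this probability above $2/3$.

**Running time.** Building the tables and decoding take time $O((nm)^C)$, with $C$ independent of $b$. Writing the program and checking the candidates take time $O(n_0m)$. Choose $b\ge\max\{2,C\}$. Up to powers of $\log n_0$, we have $d=O(n)$, and each block takes time $O(n^{1-\kappa}n_0)$. There are $O(n_0/n)$ blocks, so the total time is $n_0^{2-\kappa/b}\operatorname{polylog}n_0$. This contradicts the OV hypothesis. ∎

### C.2 Proof of Theorem 12

We use Strassen's degree bound in the following form (Bürgisser et al., 1997, Chapter 8). If a polynomial map over $\mathbb C$ is computed with $M$ multiplications and divisions, then every finite intersection of its graph with an affine subspace has at most $2^M$ points.

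Let $d=2n$ and $D=2^{n+1}-1$. Exclude the at most two values of $n$ for which $w_{D-1}=0$. For $u,v\in\mathbb R^n$, put
$$f(u,v)=(\|u\|^2)^{2^n}+\|u\|^2+\|v\|^2+\langle u,v\rangle .$$
This polynomial is $1$-strongly convex. Repeated squaring computes it in $O(n)$ operations, and backpropagation does the same for its gradient.

By Lemma 2, the fractional gradient with guided terminal is a polynomial map. At $u=0$ we have $\partial_{u_i}f=v_i$, so its $u_i$ component equals $p(v_i)$, where
$$p(t)=(1+2\lambda w_0)\,t+D(D+1)\,w_{D-1}\lambda^D\,t^D .$$
This polynomial has degree $D$. Choose $a\in\mathbb C$ such that $p(t)=a$ has $D$ distinct roots.

Intersect the graph of the fractional gradient with the affine subspace on which $u=0$ and the first $n$ outputs equal $a$. The intersection has exactly $D^n$ points. Hence
$$M\ge n\log_2D\ge n^2=d^2/4 .\qquad∎$$
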